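\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{{\sf E}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\im}{{\rm Im}\,}

\begin{document}

\title{The Best Entropy Estimates that Respect Data Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how well Shannon entropy can be estimated from $N$ points in $M$ ``boxes''
by any rule which, like the entropy itself, never increases when two boxes are merged.
No such rule is consistent for $N=O(M)$, although unrestricted estimators are. For
$N,M\to\infty$ at fixed ratio, the best worst-case error equals the smallest bias of a
monotone estimator of Grassberger's additive form. If every box of non-zero weight expects
at least $z$ points, with $1\ll z\le c\ln N$ and $c<1/\pi^2$, the best error is
$\exp[-(\pi^2/2+o(1))z]$, as compared with $e^{-2z}$ for Grassberger's estimator.
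We give an explicit estimator that reaches this error without knowing $z$.
\end{abstract}

\maketitle

Entropy estimates from small samples are biased, and many corrections have been proposed
\cite{miller,grass88,nemenman,paninski,grass03,schuermann,grass22}. For $N$ points in $M$
boxes the classical ones leave a worst-case error of order $M/N$. Estimators with oscillating
coefficients do better. Consistency is possible precisely when $N\gg M/\ln M$, and the minimax
error is then of order $M/(N\ln M)+\ln M/\sqrt N$ \cite{vv,wy,jvhw}. Between these two groups
stands the estimator of Grassberger \cite{grass03}. It replaces $\ln n$ by a non-decreasing
sequence $G_n$, and its bias falls like $e^{-2z}$ with the expected number $z$ of points per
box. Grassberger found numerically that non-monotonic sequences can have a smaller bias, and
he remarked without proof that $G_n$ is the best monotonic one. Linear sample size is known
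to be necessary for several particular estimators \cite{paninski,mle}, but we know of no
lower bound for all monotone ones.

The purpose of this paper is to settle what monotone estimators can achieve, with no
restriction on their form. We show that they cannot improve on the order $\ln(1+M/N)$ of the
naive bias, Eq.(\ref{first}), so that every estimator with sublinear sample size must violate
data processing. We find their optimal error $e^{-(\pi^2/2+o(1))z}$ for well sampled boxes,
Eqs.(\ref{adaptive}) and (\ref{main}), and their exact limiting error at fixed $N/M$,
Eq.(\ref{limit}). At the end we show in which sense $G_n$ is nevertheless the best sequence.

We consider $N$ independent points, each falling into box $i$ with probability $p_i$. The
count in this box is $n_i$, its mean is $u_i=Np_i$, and $H=-\sum_ip_i\ln p_i$. An estimator
$\hat H$ is any real function of the unordered list of non-zero counts. We call it
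{\it monotone} if it does not increase when two counts are replaced by their sum. This is the
data processing inequality $H(f(X))\le H(X)$, imposed on the estimates. Equivalently, the
estimated conditional entropy $\hat H(X,Y)-\hat H(Y)$ is never negative. We define
$R(N,M,z)$ as the infimum of all $r$ for which some monotone estimator, possibly depending on
$N$, $M$ and $z$, satisfies
\be
   {\rm Prob}\,(|\hat H-H|>r)\le 1/3
\ee
for every $p$ with at most $M$ non-zero weights, all of which have $u_i\ge z$. The case $z=0$
is the usual minimax problem. Lower bounds on the weights are familiar from the estimation of
support size \cite{wysupp}. Below, $C$ denotes absolute constants that may change from line
to line.

The estimators of \cite{grass03} have the additive form
\be
   \hat H_\phi=\ln N-{1\over N}\sum_i n_i\phi(n_i).
\ee
This is monotone whenever $n\phi(n)$ is superadditive, i.e.
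$(n+k)\phi(n+k)\ge n\phi(n)+k\phi(k)$ for all $n,k\ge1$. We then call $\phi$
{\it admissible}. Every non-decreasing sequence is admissible. This includes $\ln n$, Miller's
$\ln n-1/2n$, the digamma function $\psi(n)$, and $G_n$. With $P(n;u)=e^{-u}u^n/n!$ we put
\be
   F(u)=\sum_{n\ge0}\phi(n+1)P(n;u),\qquad b(u)=F(u)-\ln u ,
\ee
so that $uF(u)$ is the Poisson mean of $n\phi(n)$. For $\psi$ and $G$, $b(u)$ is the
exponential integral $E_1(u)$ and $E_1(2u)$, respectively \cite{grass03}.

Let us first connect $b$ with the true multinomial errors. If
$|\phi(n+1)-\phi(n)|\le D/n$ for all $n$, then uniformly in $p$
\be
   \E[\hat H_\phi]-H=-\sum_ip_i\,b(u_i)+O(D/\sqrt N),\qquad
   {\rm Var}[\hat H_\phi]=O(D^2\ln^2N/N).                          \label{biasvar}
\ee
To see this, let $h_i(k)=\E[\phi(1+X_k)]$ with $X_k$ binomial with parameters $k$ and $p_i$.
Then $\E[n_i\phi(n_i)]=u_ih_i(N-1)$, while $F(u_i)=\E[h_i(N')]$ with $N'$ Poisson of mean $N$.
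Since $|h_i(k+1)-h_i(k)|\le Dp_i\E[1/(1+X_k)]\le D/(k+1)$, we have
$|F(u_i)-h_i(N-1)|\le D\,\E|\psi(N'+1)-\psi(N)|=O(D/\sqrt N)$. Moving one point changes
$\hat H_\phi$ by $O(D\ln N/N)$. The variance bound thus follows from the Efron--Stein
inequality \cite{steele}, which bounds the variance by half the sum, over all points, of the
mean squared change when that point is redrawn.

Our lower bounds will rest on the following observation. Let $p$ and $q$ be two allowed
distributions, and draw independent samples from them. Suppose that with probability $1-o(1)$
the counts of the second sample can be obtained from those of the first by mergers. If a
monotone estimator has error at most $r$ with probability $2/3$ on each sample, then with
positive probability its two values satisfy $H(q)-r\le\hat H_q\le\hat H_p\le H(p)+r$. Hence
\be
   R\ge [H(q)-H(p)]/2 .                                             \label{twopoint}
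\ee

We therefore need a criterion for such mergers to exist. Let $S\le N$ tend to infinity, and put
\be
   U=\lceil\ln^3S\rceil,\qquad W=10U,\qquad \kappa=2U^3/\sqrt S .  \label{params}
\ee
Let ${\cal T}$ be the cone of sequences $t_1,t_2,\ldots\ge0$ that vanish for $n>W$ and for
which $nt_n$ is subadditive. Notice that $t_n\le t_1$. We write
$\bar t(u)=\sum_{n\ge0}t_{n+1}P(n;u)$. Let each of $p$ and $q$ have a box number $0$ of
arbitrary weight. Assume that the other boxes have means $u_i=Np_i\le U$ and $v_j=Nq_j\le U$,
with $\sum_{i\ge1}u_i\le S$ and $\sum_{j\ge1}v_j\le S$. We claim that {\it the mergers exist
with probability $1-o(1)$, provided}
\be
   \sum_{i\ge1}u_i\bar t(u_i)-\sum_{j\ge1}v_j\bar t(v_j)\ge{\kappa S\over2}\,t_1
   \qquad\hbox{\it for all }t\in{\cal T}.                           \label{crit}
\ee

For the proof let $\Phi_n$ and $\Phi'_n$, $1\le n\le W$, be the numbers of boxes other than
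box $0$ that hold $n$ points in the two samples. The binomial and Poisson laws of $n_i$ differ
by at most $Np_i^2$ in total variation \cite{lecam}. Thus $\sum_nnt_n\E[\Phi_n]$ differs from
the first sum in Eq.(\ref{crit}) by at most $WUt_1$. Redrawing one point changes $\Phi_n$ by
at most 2, and does so with probability at most $2S/N$. Hence ${\rm Var}[\Phi_n]\le4S$, and
$\E\sum_nn|\Phi_n-\E[\Phi_n]|\le2W^2\sqrt S=o(\kappa S)$. The same holds for $\Phi'$. With
probability $1-o(1)$ we therefore have
\be
   \sum_{n\le W}nt_n(\Phi_n-\Phi'_n)\ge W^3t_1\qquad\hbox{for all }t\in{\cal T}.
\ee
In terms of the vector $(nt_n)_{n\le W}$, the cone ${\cal T}$ consists of the vectors having
non-negative scalar product with all unit vectors $e_n$ and with all $e_k+e_l-e_{k+l}$,
$k+l\le W$. By Farkas' lemma there are numbers $x_{kl}\ge0$ and a vector $y\ge0$ with
\be
   \Phi-\Phi'=W^3e_1+y+\sum_{k\le l,\;k+l\le W}x_{kl}\,(e_k+e_l-e_{k+l}).
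\ee
We round this solution, as is done in bin packing \cite{kk}. First we build $W$ extra boxes
of each size $2,\ldots,W$, using at most $W^3$ boxes of size one. Then we make
$\lfloor x_{kl}\rfloor$ mergers of a box of size $k$ with one of size $l$, in order of
increasing $k+l$. Rounding down loses fewer than $W$ boxes of each size $n\ge2$, and none of
size one. So the final number of boxes of size $n$ is at least $\Phi'_n$. All boxes of a given
size are produced before any is used, so we never run short on the way. We set aside $\Phi'_n$
boxes of each size $n$, and merge all remaining points into a single box. Since both samples
have $N$ points, this reproduces the second one, unless one of its boxes $j\ge1$ holds more
than $W$ points. That has probability at most $\sum_jv_j(eU/W)^W\le Se^{-W}\to0$, and the
claim is proved.

A simple pair of distributions already gives a strong conclusion. Let $N\le M^2$ and
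$N\to\infty$. Fix a large constant $r_0$, and put $S=\min(N,M/r_0)$, $r=M/S\ge r_0$ and
$w=1/\ln r$. Let $p$ have $\lfloor S/w\rfloor$ boxes of mean $w$. Let $q$ have
$\lfloor ewS\rfloor$ boxes of mean $1$, and $\lfloor M/2\rfloor$ equal boxes of total mean
$(1-ew-\kappa)S$. Each of the latter has mean at most $3/r$. In both cases box $0$ takes the
remaining weight, and fewer than $M$ boxes are used. Since $P(n;w)\le ew\,P(n;1)$ for $n\ge1$,
and $t_1-t_{n+1}\ge0$, we have
\be
   \bar t(w)\ge(1-ew)\,t_1+ew\,\bar t(1).
\ee
The left side of Eq.(\ref{crit}) is thus at least $(\kappa S-1)t_1$, and the criterion holds.
Moreover $0\le N(q_0-p_0)\le\kappa S+1$, and $-x\ln x$ has slope at least $-1$ on $[0,1]$.
Using $\kappa\ln N\to0$, we get
\begin{align}
   N[H(q)-H(p)]&\ge(1-ew-\kappa)S\ln(r/3)-S\ln(1/w)-(\kappa S+1)(\ln N+1)\nonumber\\
               &\ge S\,[(1-\kappa)\ln r-\ln\ln r-C].                \label{gap}
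\end{align}
For large $r_0$ this is at least $(S/2)\ln r$. In the other direction, the naive estimator has
bias between $-\ln(1+M/N)$ and $0$ (\cite{paninski}, Proposition 1). We shift it by half of
this range and bound its variance by Eq.(\ref{biasvar}). Together with Eq.(\ref{twopoint})
this gives our first result. {\it For all sufficiently large $N$ and all $M\ge\sqrt N$,}
\be
   {1\over C}\ln\Big(1+{M\over N}\Big)\le R(N,M,0)\le
   {1\over2}\ln\Big(1+{M\over N}\Big)+C\,{\ln N\over\sqrt N}.       \label{first}
\ee
{\it If $N\to\infty$ and $M/N\to\infty$, then $R(N,M,0)\sim{1\over2}\ln(M/N)$.}

Thus the logarithmic gain of \cite{vv,wy,jvhw} is impossible under data processing. The proof
also shows that the violation must be large. If $M/\ln M\ll N\ll M$, then any consistent
estimator increases by $(1-o(1))\ln(M/N)$ when a typical sample from $p$ is suitably merged.

We turn next to well sampled boxes, and construct a better sequence than $G_n$. Take any
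numbers $a_n\in[-1,1]$ with $a_0=1$, and set
\be
   \phi(n+1)-\phi(n)={1-a_n\over n}\quad(n\ge1),\qquad A(u)=\sum_{n\ge0}a_nP(n;u).
   \label{rec}
\ee
Then $\phi$ is non-decreasing, Eq.(\ref{biasvar}) holds with $D=2$, and $uF'(u)=1-A(u)$. If
$A(u)/u$ is integrable at infinity, we can choose $\phi(1)$ such that
\be
   b(u)=\int_u^\infty A(v)\,{dv\over v}.                            \label{bA}
\ee
The choice $a_n=(-1)^n$ gives $A=e^{-2u}$ and $\phi=G$. The choice $a_n=(-a)^n$ gives
Sch\"urmann's family \cite{schuermann,grass22}, which is non-decreasing only for $a\le1$.

To go further we use three facts about the Laguerre polynomials, valid for $t\ge0$ and $s>0$
(\cite{abramow}, Chapter 22):
\be
   \sum_{n\ge0}L_n(t)P(n;u)=J_0(2\sqrt{tu}),\qquad |L_n(t)|\le e^{t/2},\qquad
   s\int_0^\infty e^{-st}L_n(t)\,dt=(1-1/s)^n .                     \label{lag}
\ee
Bessel and Laguerre functions enter in a related way in the prediction of unseen species
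\cite{osw}. We want a weight that is close to $e^{-st}$, with $s$ just above $1/2$, and whose
Hankel transform vanishes for $u\ge z$. It will be a product of the window functions of van der
Maas \cite{maas}. Fix an integer $m\ge13$, put $s=1/2+2/m$ and $y_j=\sin(\pi j/2m)$, and
define for large $T$
\be
   k(t)=\Big({\sin\sqrt{t/T}\over\sqrt{t/T}}\Big)^{3}\,\prod_{j=1}^m
   {\cosh\big[(2sT/m)\,y_j\sqrt{y_j^2-t/T}\,\big]\over\cosh\big[(2sT/m)\,y_j^2\big]},
   \qquad
   a_n={\int_0^Tk(t)L_n(t)\,dt\over\int_0^Tk(t)\,dt}.               \label{window}
\ee

To bound $k$ for $t\ge0$, let $\xi=\min(1,\sqrt{t/T})$ and
$\omega(y)=y\,[y-(y^2-\xi^2)_+^{1/2}]$. The $j$-th factor of the product has modulus at most
$2\exp[-(2sT/m)\,\omega(y_j)]$. The substitution $x=\cos\theta$ gives
\be
   {2\over\pi}\int_0^{\pi/2}\omega(\sin\theta)\,d\theta
   ={1\over2}-{2\over\pi}\int_0^1(1-\xi^2-x^2)_+^{1/2}\,dx={\xi^2\over2}.
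\ee
The function $\omega$ rises from $0$ to $\xi^2$ on $[0,\xi]$, and then decreases while staying
above $\xi^2/2$. Its total variation is thus at most $3\xi^2/2$, and the Riemann sum satisfies
$m^{-1}\sum_j\omega(y_j)\ge(1-3/m)\xi^2/2$. It follows that
\be
   |k(t)|\le2^m\,e^{-s'\min(t,T)}\min[1,(T/t)^{3/2}],\qquad s'=(1-3/m)s>1/2 .
   \label{kbound}
\ee
For fixed $t$ and $T\to\infty$ we have $k(t)\to e^{-st}$. By Eqs.(\ref{lag}), (\ref{kbound})
and dominated convergence, $a_n\to(1-1/s)^n$ {\it uniformly in} $n$. Since $a_0=1$ and
$|1-1/s|<1$, all $a_n$ lie in $[-1,1]$ once $T$ is large enough.

The function $k$ is entire, and for complex $t$ it is bounded by a constant times
$e^{2\sigma\sqrt{|t|}}$, where
\be
   \sigma={s\sqrt T\over m}\sum_{j=1}^my_j+{3\over2\sqrt T}
         ={\sqrt T\over\pi}\,[1+O(1/m)]\qquad(T\ge m).
\ee
Polar coordinates give
\be
   4\pi\int_0^\infty k(t)J_0(2\sqrt{tu})\,dt
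   =\int dx_2\int dx_1\;k\Big({x_1^2+x_2^2\over4}\Big)\,e^{ix_1\sqrt u}.
\ee
As a function of $x_1$, the factor $k$ is entire of exponential type at most $\sigma$ and
integrable on the real line. By the Paley--Wiener theorem \cite{boas} the inner integral
vanishes for $u>\sigma^2$. We now take $m$ large and $T=\pi^2z\,(1-C/m)$, with $C$ such that
$\sigma^2<z$ for large $z$. Using Eq.(\ref{kbound}) and $|J_0(x)|\le x^{-1/2}$, we find for
$u\ge z$
\be
   |A(u)|={\big|\int_T^\infty k(t)J_0(2\sqrt{tu})\,dt\big|\over\int_0^Tk(t)\,dt}
   \le C\,2^m\,T\,e^{-T/2}\,u^{-1/4}.
\ee
We insert this in Eq.(\ref{bA}) and let $m$ grow sufficiently slowly with $z$. For every large
$z$ this gives a non-decreasing sequence $\phi_z$ with
\be
   \sup_{u\ge z}|b(u)|\le\delta_z,\qquad \delta_z=e^{-(\pi^2/2-o(1))z}.   \label{upper}
\ee

This sequence depends on $z$, but the dependence can be removed by a monotone version of
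Lepskii's method \cite{lepski}. Let $l$ run over the integers from a fixed large $l_0$ to
$l_1=\lceil\ln N\rceil$. Write $\hat H_l$ for the estimator built on $\phi_l$, and put
$r_l=\delta_l+\ln^2N/\sqrt N$. Starting from $\tilde H_{l_0}=\hat H_{l_0}$, define
\be
   \tilde H_{l+1}={\rm median}\,(\tilde H_l-r_l,\;\hat H_{l+1},\;\tilde H_l+r_l),
   \qquad \tilde H=\tilde H_{l_1}.
\ee
A median of monotone estimators is monotone, so $\tilde H$ is monotone. Suppose all non-zero
$u_i$ are at least $z\ge l_0$, and let $l_*=\min(\lfloor z\rfloor,l_1)$. By
Eq.(\ref{biasvar}) and Chebyshev's inequality, with probability $1-O(1/\ln N)$ we have
$|\hat H_l-H|\le r_l$ for all $l\le l_*$. Then also $|\tilde H_l-H|\le r_l$ for $l\le l_*$, by
induction, since the median projects $\hat H_{l+1}$ onto an interval containing $H$. The later
steps move the estimate by at most $\sum_{l=l_*}^{l_1}r_l$. Thus {\it the monotone estimator
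$\tilde H$, which depends neither on $M$ nor on $z$, satisfies}
\be
   |\tilde H-H|\le e^{-(\pi^2/2-o(1))z}+C\ln^3N/\sqrt N             \label{adaptive}
\ee
{\it with probability $1-O(1/\ln N)$ whenever all non-zero $u_i$ are at least $z\ge l_0$.}
Here $o(1)$ refers to $z\to\infty$ and is independent of $N$ and $p$.

We now show that $\pi^2/2$ cannot be improved, first for admissible sequences. The tool is an
inequality for entire functions; complex analysis has been used for other statistical lower
bounds in \cite{psw,pw}. Let $g$ be entire, with $|g(u)|\le Ve^{|u|-\re u}$ everywhere and
$|g(u)|\le\delta$ for real $u\ge z$. We claim that for all $u_0\ge0$ and $\tau>0$
\be
   \arctan\tau\;\ln{V\over\delta}\;\le\;{\pi^2\over2}\,z\tau+{\pi\over2}\ln{V\over|g(u_0)|}.
   \label{disc}
\ee
For $\zeta$ in the upper half plane put
\be
   u(\zeta)={z\over4}\,(\zeta^2+\tau^2)\,\Lambda(\zeta)^2,\qquad
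   \Lambda(\zeta)=\ln{\zeta+1\over\zeta-1},\qquad -\pi<\im\Lambda<0 .
\ee
Then $u(i\tau)=0$. For real $|x|>1$, $\Lambda(x)$ is real and $|\Lambda(x)|\ge2/|x|$, so
$u(x)\ge z$. For real $|x|<1$ we have $\im\Lambda=-\pi$, so
$|u|-\re u=(\pi^2z/2)(x^2+\tau^2)$. Furthermore $|u|-\re u=2(\im\sqrt u)^2$ is bounded in the
half plane. Indeed, $u\to z$ at infinity, and near $\pm1$ the logarithmic growth of
$\re\Lambda$ is multiplied by $\im\sqrt{\zeta^2+\tau^2}=O(|\zeta\mp1|)$. Adding $u_0$ to $u$
does not increase $|u|-\re u$. Hence $\ln|g(u_0+u(\zeta))/V|$ is subharmonic and bounded
above, and its value at $i\tau$ is at most the Poisson integral of its boundary values:
\be
   \ln{|g(u_0)|\over V}\le\ln{\delta\over V}\int_{|x|>1}{\tau\,dx\over\pi(x^2+\tau^2)}
   +\int_{-1}^1{\pi z\tau\over2}\,dx
   ={2\over\pi}\arctan\tau\;\ln{\delta\over V}+\pi z\tau .
\ee
This is Eq.(\ref{disc}).

To apply it, let $z\ge z_0$, a large absolute constant, and let $z^3\le U\le\infty$. Let
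$\phi$ be admissible, with $\phi(n)\le n$ for $n>U$, and put
\be
   \delta=\sup_{z\le u\le U}|b(u)|<\infty,\qquad B=1+|\phi(1)| .
\ee
The sequence $f(n)=n[\phi(n)-\phi(1)]$ is superadditive with $f(1)=0$. It is therefore
non-negative and non-decreasing. Its Poisson mean is $u[F(u)-\phi(1)]$. For $n\le U$ take
$u=\max(n,z)$. A Poisson variable of mean $u$ is at least $n$ with probability at least $1/2$,
so $f(n)\le2u(\ln u+\delta+B)$. Together with the assumption for $n>U$ this gives
\be
   |\phi(n)|\le5z^2(B+\delta)\,n\qquad\hbox{for all }n.             \label{apriori}
\ee
We shall prove that
\be
   \delta\ge\rho(z)\,B,\qquad\rho(z)=\exp\Big(-{\pi^2\over2}z-Cz^{1/3}\ln z\Big).
   \label{rho}
\ee

We may assume $\delta\le B/4$. Put $\theta=1-1/z$ and
\be
   h(u)=F(u)-F(\theta u)+\ln\theta .
\ee
This function is entire, and $|h|\le2\delta$ on $[z/\theta,U]$. Let $h_*$ be the maximum of
$|h|$ on $[0,z]$. Then $h_*\ge|h(0)|=|\ln\theta|\ge1/z$. Telescoping over $l=\lceil z^2\rceil$
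steps gives $|F(z)-F(\theta^lz)|\le2lh_*$. Since $\theta^lz\le ze^{-z}$, Eq.(\ref{apriori})
gives $|F(\theta^lz)-\phi(1)|\le B/4$. Also $|F(z)|\le\ln z+B/4$. Thus
$B\le2(1+\ln z)+4lh_*$, and so $h_*\ge B/(Cz^2)$.

Now put $g(u)=e^{-u/z}h(\theta u)$. Eq.(\ref{apriori}) implies
$|h(u)|\le Cz^2B(1+|u|)e^{|u|-\re u}$ for complex $u$. Therefore
\be
   |g(u)|\le V\,e^{-|u|/2z}\,e^{|u|-\re u},\qquad V=Cz^3B .
\ee
At some $u_0\le z/\theta$ we have $|g(u_0)|\ge e^{-2}h_*\ge V/(Cz^5)$. For real
$u\ge z+3\ge z/\theta^2$ we have $|g(u)|\le\delta'=\max(2\delta,Ve^{-z^2/2})$, where the second
term covers $u>U$. Eq.(\ref{disc}), with $z+3$ in place of $z$ and $\tau=z^{-1/3}$, yields
$\ln(V/\delta')\le\pi^2z/2+Cz^{1/3}\ln z$. This is less than $z^2/2$, so $\delta'=2\delta$, and
Eq.(\ref{rho}) follows.

It remains to pass from additive estimators to arbitrary monotone ones. We use convex duality,
in the spirit of \cite{donoho,vvlin,pw}. In those papers the two hypotheses are statistically
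indistinguishable. Here they may be easy to tell apart, and are related by mergers instead.
We treat two cases together, both with $M=N/\lambda$ and $N\to\infty$:
\begin{itemize}
\item[(i)] $\lambda>0$ and $z\ge0$ are fixed;
\item[(ii)] $z_0\le z\le c\ln N$ with a fixed $c<1/\pi^2$, and $\lambda=z$, so that the bound
on the number of boxes is automatic.
\end{itemize}
We use Eq.(\ref{params}) with $S=N$, and write $K=\ln N$ and $z'=\max(z,\lambda,z_0)$. In both
cases $U\ge z'^3$ for large $N$, and
\be
   \kappa K=o(\rho(z')).                                            \label{small}
\ee
This is where $c<1/\pi^2$ is needed. Let ${\cal M}_N$ be the set of probability measures $\mu$
on $[\max(z,1/U),U]$ with $\int d\mu/u\le1/\lambda$. It contains the point mass at every
$u\in[z',U]$. Each $t\in{\cal T}$ defines an admissible sequence $\phi(n)=K-t_n\le K$, with
$b(u)=K-\bar t(u)-\ln u$. Consider
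\be
   \Gamma_N=\inf_{t\in{\cal T}}\;\max_{\mu,\nu}\;
   \Big[\int b\,d\nu-\int b\,d\mu-\kappa t_1\Big],                  \label{game}
\ee
where $\mu\in{\cal M}_N$, and $\nu$ is an element of ${\cal M}_N$ times a factor in $[0,1]$.

We first bound $\Gamma_N$ from below. Let $b^+$ and $b^-$ be the largest and smallest values
of $\int b\,d\mu$ on ${\cal M}_N$. The maximum in Eq.(\ref{game}) equals $J-\kappa[K-\phi(1)]$,
with $J=\max(b^+,0)-b^-$. If $b^->0$, we subtract $b^-$ from $\phi$. This leaves $J$ unchanged,
lowers the expression, and keeps $\phi$ admissible and at most $K$. So we can assume
$b^-\le0$, and then $J\ge\sup_{[z',U]}|b|$. Eq.(\ref{rho}) gives $J\ge\rho(z')B$. Since
$K-\phi(1)\le KB$, Eq.(\ref{small}) shows that, uniformly in $t$,
\be
   J-\kappa[K-\phi(1)]\ge(1-o(1))\,J,\qquad\hbox{and hence}\qquad
   \Gamma_N\ge(1-o(1))\,\rho(z').                                   \label{Gamma}
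\ee

The bracket in Eq.(\ref{game}) is affine in $t$. It is also affine and weakly continuous in
$(\mu,\nu)$, which ranges over a compact convex set. By the minimax theorem \cite{fan} there
is a single pair $(\mu,\nu)$ for which the bracket is at least $\Gamma_N$ for all $t$. Taking
first $t=0$ and then arbitrarily large multiples of any $t$, we obtain
\be
   \int(K-\ln u)\,d(\nu-\mu)\ge\Gamma_N,\qquad
   \int\bar t\,d(\mu-\nu)\ge\kappa t_1\quad\hbox{for all }t\in{\cal T}.   \label{dual}
\ee
Only the integrals of $1$, $1/u$, $\ln u$ and $P(n;u)$ with $n<W$ matter here. By
Carath\'eodory's theorem we can thus assume that $\mu$ and $\nu$ have at most $W+4$ atoms each.

For each atom $u$ of $\mu$, we give $p$ exactly $\lfloor(1-\kappa)N\mu(\{u\})/u\rfloor$ boxes
of mean $u$, and we put the remaining weight in box $0$. We build $q$ from $\nu$ in the same
way. Both have at most $(1-\kappa)N/\lambda+1\le M$ boxes. All their means are at least $z$,
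since box $0$ has weight at least $\kappa$. Rounding changes the total mean of the boxes
$i\ge1$ by $O(U^2)$. The second part of Eq.(\ref{dual}) therefore implies the criterion
(\ref{crit}). Finally,
\be
   H(p)=\sum_{i\ge1}p_i(K-\ln u_i)-p_0\ln p_0,\qquad p_0=\kappa+O(U^2/N),
\ee
and in the corresponding formula for $H(q)$ the last term is non-negative. The first part of
Eq.(\ref{dual}) then gives $H(q)-H(p)\ge(1-\kappa)\Gamma_N-O(\kappa K)$. By
Eqs.(\ref{twopoint}), (\ref{small}) and (\ref{Gamma}),
\be
   R(N,N/\lambda,z)\ge(1-o(1))\,\Gamma_N/2 .                        \label{RGamma}
\ee

In case (ii) we combine this with Eqs.(\ref{Gamma}) and (\ref{adaptive}) and arrive at our main
result. {\it Let $c<1/\pi^2$ be fixed, and let $N\to\infty$ and $z\to\infty$ with
$z\le c\ln N$. Then}
\be
   R(N,\infty,z)=\exp\Big[-\Big({\pi^2\over2}+o(1)\Big)z\Big],      \label{main}
\ee
{\it and this error is attained by $\tilde H$.} An error of order $N^{-1/2}$ is unavoidable
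already for two boxes. Together with Eq.(\ref{adaptive}) this gives, for every fixed $c>0$,
\be
   R(N,\infty,c\ln N)=N^{-\min(\pi^2c,\,1)/2+o(1)} .
\ee
Thus a monotone estimator can reach the rate $N^{-1/2+o(1)}$ precisely when $c\ge1/\pi^2$.
The estimators based on $G_n$ and $\psi(n)$ need $c\ge1/4$ and $c\ge1/2$, respectively.

In case (i) we can compute the limit itself. Let ${\cal M}$ be the set of finitely supported
probability measures on $\{u>0:u\ge z\}$ with $\int d\mu/u\le1/\lambda$. It contains
$\sum_ip_i\delta_{u_i}$ for every allowed $p$. Define
\be
   \beta(\lambda,z)=\inf_{\phi\ {\rm admissible}}\;\sup_{\mu\in{\cal M}}\;
   \Big|\int b\,d\mu\Big| .
\ee
This is the smallest worst-case Poisson bias of a monotone additive estimator. It is finite,
as $\phi=G$ shows, and it is at least $\rho(z')>0$ by Eq.(\ref{rho}) with $U=\infty$.

Take a subsequence on which $\Gamma_N$ tends to a finite limit $\Gamma$, and choose nearly
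optimal sequences $\phi_N$, shifted as before Eq.(\ref{Gamma}). Their values of $J$ are at most
$\Gamma+o(1)$. By Eqs.(\ref{rho}) and (\ref{apriori}), $|\phi_N(n)|/n$ is bounded uniformly
in $n$ and $N$. A further subsequence thus converges pointwise to an admissible $\phi$, and
the functions $b$ converge by dominated convergence. Each $\mu\in{\cal M}$ belongs to
${\cal M}_N$ for large $N$. So for the limit sequence, $\int b\,d\mu$ varies by at most
$\Gamma$ over ${\cal M}$. Adding a constant to $\phi$ shows that $2\beta\le\Gamma$. By
Eq.(\ref{RGamma}), $\liminf R\ge\beta$.

For the converse, take an admissible $\phi$ with
$\sup_{\cal M}|\int b\,d\mu|\le\beta+\eta$, where $\eta>0$. We have to smooth it at large $n$
before Eq.(\ref{biasvar}) can be used. Let $b_\infty^+$ and $b_\infty^-$ be the upper and lower
limits of $b(u)$ for $u\to\infty$; they are finite. The sequence $f(n)=n[\phi(n)-\phi(1)]$ is
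non-decreasing, and it is $O(n^2)$ by Eq.(\ref{apriori}). We compare $f(n)$ with the Poisson
means of $f$ at $u=n\pm n^{2/3}$. The Poisson tails beyond $n$ decay faster than any power of
$n$, so
\be
   b_\infty^--o(1)\le\phi(n)-\ln n\le b_\infty^++o(1).
\ee
For a large integer $Q$, put $\tilde\phi(n)=\phi(n)$ for $n\le Q$, and
$\tilde\phi(n)=\ln n+b_\infty^++\eta$ for $n>Q$. Every term with $n>Q$ is at least as large as
all earlier ones, so $\tilde\phi$ is admissible. Its bias function $\tilde b$ is within $\eta$
of $b$ for $u\le Q/2$, and it lies in $[b_\infty^--2\eta,\,b_\infty^++2\eta]$ for $u>Q/2$. Now
take $\mu\in{\cal M}$ and move its mass above $Q/2$ to a distant point where $b$ is within
$\eta$ of $b_\infty^+$, or of $b_\infty^-$. The new measure is still in ${\cal M}$, and hence
$|\int\tilde b\,d\mu|\le\beta+4\eta$. Eq.(\ref{biasvar}) applies to $\tilde\phi$ with a fixed
$D$, and gives $\limsup R\le\beta+4\eta$. We have proved that {\it for all fixed $\lambda>0$
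and $z\ge0$,}
\be
   \lim_{N\to\infty}R(N,N/\lambda,z)=\beta(\lambda,z)>0 .           \label{limit}
\ee
In the limit considered in \cite{grass03}, the additive ansatz therefore loses nothing against
any other monotone estimator. Without monotonicity the limit would be zero \cite{vv,wy,jvhw}.

Let us finally return to the remark that $G_n$ is best. By Eq.(\ref{upper}) it is not so for a
given large $z$, and by Eq.(\ref{adaptive}) it can be beaten for all large $z$ at once by a
non-additive rule. The remark is true, however, if a single sequence must serve for all $z$:
{\it $G_n$ is the only admissible sequence with $b(u)=O(e^{-2u})$ for $u\to\infty$.}

Indeed, let $\phi$ be such a sequence, and put $g(u)=e^{2u}[F_\phi(u)-F_G(u)]$. This entire
function is bounded on the positive axis. By Eq.(\ref{apriori}) it is
$O\big((1+|u|)e^{|u|+\re u}\big)$ everywhere. On the ray $\arg u=\pi-\alpha$ we have
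$|u|+\re u=\tan(\alpha/2)\,\im u$. Thus $g(u)\,e^{iu\tan(\alpha/2)}/(u+i)$ is bounded on both
sides of the sector $0\le\arg u\le\pi-\alpha$, by a constant independent of $\alpha$. It is of
exponential type and the opening is less than $\pi$, so the same bound holds inside by the
Phragm\'en--Lindel\"of theorem \cite{boas}. Letting $\alpha\to0$ and using complex
conjugation, we get $g(u)=O(1+|u|)$ in the whole plane. So $g$ is linear and, being bounded on
a half line, equal to a constant $g_0$. This means $\phi(n+1)=G_{n+1}+g_0(-1)^n$, and
\be
   (n+1)\phi(n+1)-n\phi(n)=g_0(-1)^n(2n+1)+O(\ln n).
\ee
Admissibility requires the left side to be at least $\phi(1)$ for all $n$, which forces $g_0=0$.

These results have some limitations:
\begin{itemize}
\item They are asymptotic. We have not determined how large $z$ must be before the sequences
of Eq.(\ref{window}) improve on $G_n$, and we have made no numerical tests.
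\item Eq.(\ref{limit}) gives the limiting error as the value of a linear program. We do not
have a closed form for it at finite $\lambda$ and $z$.
\item The lower bounds concern the worst case. A monotone estimator can do much better on a
special family, such as the uniform distributions.
\end{itemize}

In summary, requiring entropy estimates to obey data processing has a definite price. It rules
out consistency with $O(M)$ points, whatever the form of the estimator. It still permits an
exponentially small error when all boxes are well sampled. The optimal exponent is $\pi^2/2$,
and the systematic error can be pushed down to the statistical one from $\pi^{-2}\ln N$ points
per box on. Among fixed additive rules the exponent is 2, and $G_n$ is the unique optimum.

\begin{thebibliography}{99}
\bibitem{miller} G. Miller, in H. Quastler, ed., {\it Information Theory in Psychology II-B},
   pp. 95--100 (Free Press, Glencoe 1955).
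\bibitem{grass88} P. Grassberger, Phys. Lett. A {\bf 128}, 369 (1988).
\bibitem{nemenman} I. Nemenman, F. Shafee, and W. Bialek, in {\it Advances in Neural
   Information Processing Systems 14} (MIT Press, Cambridge 2002).
\bibitem{paninski} L. Paninski, Neural Computation {\bf 15}, 1191 (2003).
\bibitem{grass03} P. Grassberger, Entropy estimates from insufficient samplings,
   arXiv:physics/0307138 (2003).
\bibitem{schuermann} T. Sch\"urmann, J. Phys. A {\bf 37}, L295 (2004).
\bibitem{grass22} P. Grassberger, On generalized Sch\"urmann entropy estimators,
   arXiv:2111.11175 (2021).
\bibitem{vv} G. Valiant and P. Valiant, Proc. 43rd ACM STOC, p. 685 (2011).
\bibitem{wy} Y. Wu and P. Yang, IEEE Trans. Inf. Theory {\bf 62}, 3702 (2016).
\bibitem{jvhw} J. Jiao, K. Venkat, Y. Han, and T. Weissman, IEEE Trans. Inf. Theory {\bf 61},
   2835 (2015).
\bibitem{mle} J. Jiao, K. Venkat, Y. Han, and T. Weissman, IEEE Trans. Inf. Theory {\bf 63},
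   6774 (2017).
\bibitem{wysupp} Y. Wu and P. Yang, Ann. Statist. {\bf 47}, 857 (2019).
\bibitem{steele} J.M. Steele, Ann. Statist. {\bf 14}, 753 (1986).
\bibitem{lecam} L. Le Cam, Pacific J. Math. {\bf 10}, 1181 (1960).
\bibitem{kk} P.C. Gilmore and R.E. Gomory, Operations Research {\bf 9}, 849 (1961);
   N. Karmarkar and R.M. Karp, Proc. 23rd IEEE FOCS, p. 312 (1982).
\bibitem{abramow} M. Abramowitz and I. Stegun, eds., {\it Handbook of Mathematical Functions}
   (Dover, New York 1965).
\bibitem{osw} A. Orlitsky, A.T. Suresh, and Y. Wu, Proc. Natl. Acad. Sci. USA {\bf 113},
   13283 (2016).
\bibitem{maas} G.J. van der Maas, J. Appl. Phys. {\bf 25}, 121 (1954).
\bibitem{boas} R.P. Boas, {\it Entire Functions} (Academic Press, New York 1954).
\bibitem{lepski} O.V. Lepskii, Theory Probab. Appl. {\bf 35}, 454 (1990).
\bibitem{psw} Y. Polyanskiy, A.T. Suresh, and Y. Wu, Sample complexity of population recovery,
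   Proc. COLT (2017).
\bibitem{pw} Y. Polyanskiy and Y. Wu, Dualizing Le Cam's method for functional estimation,
   with applications to estimating the unseens, arXiv:1902.05616.
\bibitem{donoho} D.L. Donoho and R.C. Liu, Ann. Statist. {\bf 19}, 633 (1991).
\bibitem{vvlin} G. Valiant and P. Valiant, The power of linear estimators,
   Proc. 52nd IEEE FOCS, p. 403 (2011).
\bibitem{fan} K. Fan, Proc. Natl. Acad. Sci. USA {\bf 39}, 42 (1953), Theorem 2. We use that
   $\inf_y\max_xf=\max_x\inf_yf$ if $x$ ranges over a compact convex set, $y$ over a convex
   set, and $f$ is continuous and concave in $x$ and convex in $y$.
\end{thebibliography}
\end{document}
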